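# A short analysis of fixed-ratio dichotomous search with query and travel costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** An object uniformly distributed on $(0,n]$ must be confined to a unit interval by left-or-right queries at integer points. A query costs $c_Q$ and a unit of travel costs $c_T$, both fixed and positive. The main theorem of Hassin and Hotovely (1992) asserts that the fixed-ratio policy with ratio $2\sqrt{c_Q/(nc_T)}$ is asymptotically optimal, and that its expected cost is $\frac12c_Tn+\sqrt{nc_Qc_T}+o(\sqrt n)$. We derive the first assertion from a one-line identity. The same identity shows that the second assertion is false, because no policy is that cheap. Two applications of bounded convergence then give the correct coefficient of $\sqrt n$, with the same error term.

**Keywords:** Dichotomous search, travel cost, asymptotic optimality

## 1. Introduction

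A long pipe is blocked at one unknown place. By opening a valve, an inspector learns whether the blockage is upstream or downstream of it. Opening valves takes time, and so does walking between them. Long moves save tests, but they may carry her far past the blockage.

Formally, an object is uniformly distributed on $(0,n]$, where $n$ is an integer. The searcher stands at an end of the interval known to contain it. She moves an integer distance $x$ into that interval, pays $c_Q+c_Tx$, and learns on which side the object lies. She stops when the interval has length 1. The *fixed-ratio policy* with ratio $0<p\le\frac12$ uses the step $x=\max\{1,\lfloor mp\rfloor\}$ whenever the current length is $m$.

Hassin and Hotovely (1992), cited below as HH, take $p=2\sqrt{c_Q/(nc_T)}$, where $n$ is the initial length. Their Theorem 3.8 states that this policy is asymptotically optimal and that its expected cost is

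$$g(n)=\tfrac12c_Tn+K\sqrt{nc_Qc_T}+o(\sqrt n) \tag{1.1}$$

with $K=1$. **The value $K=1$ is incorrect, so the theorem cannot be proved exactly as printed.** For all fixed $c_Q,c_T>0$, we prove the optimality assertion as stated, with relative error $O(1/\sqrt n)$, and we prove (1.1) with the correct $K$. This constant depends on $c_Q/c_T$ and always exceeds $\frac32$.

Section 2 gives an identity valid for every policy. Section 3 deduces the theorem from it. The whole proof consists of Lemma 2.1 and Section 3, and its only outside tool is the bounded convergence theorem. Section 4 is a supplement, which applies the identity to the other two policies of HH.

The argument of HH approximates the expected travel and the expected number of queries separately, the latter by means of entropy. It then controls the rounding errors by three inductions with several auxiliary lemmas (their Theorems 3.2 and 3.6). The proof given here needs neither the approximations nor the error bounds. Since those bounds have independent interest, the Appendix gives short proofs of both, in stronger form.

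We know of no other proof or correction of the theorem, but several ingredients have precedents. Lipor et al. (2017) compute the expected travel of fixed-ratio search without rounding by cutting the search at its reversals of direction, and Lemma 2.1 uses the same cut. The algebra in that lemma is that of the folklore pile-splitting identity, which counts the pairs separated by each split. Square-root steps, both fixed and variable, appear in the jump search of Shneiderman (1978). Hornick et al. (1990) give algorithms and a matching lower bound for a closely related model of search on a tape. We have not compared their constants with ours, and claim no priority for Corollary 2.2 or Section 4.

**Definition 1.1.** A *policy* $\pi$ assigns a step $x=x(m)\in\{1,\dots,m-1\}$ to each length $m\ge2$. Its expected cost is given by $F_\pi(1)=0$ and

$$F_\pi(m)=c_Q+c_Tx+\frac xmF_\pi(x)+\frac{m-x}mF_\pi(m-x). \tag{1.2}$$

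Let $F(n)=\min_\pi F_\pi(n)$. By dynamic programming, allowing the step to depend on the history does not lower this minimum.

**Definition 1.2.** The *relative error* of $\pi$ is $F_\pi(n)/F(n)-1$. A policy, whose parameters may depend on $n$, is *asymptotically optimal* if its relative error tends to 0.

Throughout, $c_Q,c_T>0$ are fixed, and logarithms are to base 2.

## 2. General policies

Define the *excess* of a policy by

$$E(m)=F_\pi(m)-\tfrac12c_T(m-1).$$

Starting from length $N$, let $N=m_0>m_1>\dots>m_r=1$ be the lengths that occur if the object always lies ahead of the searcher. Thus $m_{j+1}=m_j-x_j$, where $x_j=x(m_j)$.

**Lemma 2.1.** *For every policy, $E\ge0$ and*

$$E(N)=\sum_{j<r}\frac{x_j}N\left[c_Q\frac{m_j}{x_j}+c_Tx_j+E(x_j)\right]. \tag{2.1}$$

**Proof.** Multiply (1.2) by $m$ and subtract $c_T$ times the identity $\binom m2=x(m-x)+\binom x2+\binom{m-x}2$. This gives

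$$mE(m)=c_Qm+c_Tx^2+xE(x)+(m-x)E(m-x). \tag{2.2}$$

Since $E(1)=0$, we get $E\ge0$ by induction, and (2.1) by summing (2.2) over $m=m_0,\dots,m_{r-1}$. □

**Corollary 2.2.** *For all $n\ge1$,*

$$F(n)\ge\tfrac12c_T(n-1)+\tfrac43\sqrt{c_Qc_T}\left(\sqrt n-\frac1n\right).$$

**Proof.** By the inequality of arithmetic and geometric means, the bracket in (2.1) is at least $2\sqrt{c_Qc_Tm_j}$. For $N=n$ we also have

$$\sum_{j<r}x_j\sqrt{m_j}\ge\int_1^n\sqrt t\,dt=\tfrac23(n^{3/2}-1).\qquad\square$$

In particular, no policy satisfies (1.1) with $K=1$.

## 3. Fixed-ratio policies

Let $E(m,p)$ denote the excess of the fixed-ratio policy with ratio $p\le\frac12$. Its step satisfies $x\le m/2$. Each query therefore shortens the interval by at least $x$, while costing at most $(c_Q+c_T)x$. Hence

$$0\le E(m,p)\le(c_Q+c_T)m. \tag{3.1}$$

For $z>0$ put

$$w(z)=\frac z{\max\{1,\lfloor z\rfloor\}},$$

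so that $pm/x(m)=w(pm)$. The function $w$ lies between 0 and 2, is continuous off the integers, and tends to 1 as $z\to\infty$.

We now write (2.1) as an integral. For $1/N<v\le1$, let $(m,x)$ be the pair $(m_j,x_j)$ with $m_{j+1}<vN\le m_j$. The $j$th pair occupies an interval of values of $v$ of length $x_j/N$, so

$$pE(N,p)=\int_{1/N}^1\bigl[c_Qw(pm)+c_Tpx+pE(x,p)\bigr]\,dv. \tag{3.2}$$

Suppose that $N\to\infty$ and $p\to0$, with $p^2N$ bounded. Since $x\le\max\{1,pN\}$, two things follow.

(i) The quantity $px\le\max\{p,p^2N\}$ is bounded. By (3.1), the integrand in (3.2) is then uniformly bounded.

(ii) For each fixed $v\in(0,1]$ we have $m/N\to v$, because $0\le m/N-v<x/N\to0$.

By (i) and bounded convergence, we may pass to the limit under the integral sign. We do so first for lengths of order $1/p$, and then for lengths of order $1/p^2$.

**Lemma 3.1.** *If $p\to0$ and $pN\to t\in(0,\infty)$, then*

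$$pE(N,p)\to c_Q\int_0^1w(tu)\,du.$$

**Proof.** Here $p^2N\to0$, so $px\to0$, and $pE(x,p)\to0$ by (3.1). By (ii), $pm\to tv$. Thus the integrand in (3.2) tends to $c_Qw(tv)$ for all but finitely many $v$. □

For $\lambda>0$ define

$$\varphi(\lambda)=\int_0^1\!\!\int_0^1w(\lambda uv)\,du\,dv .$$

**Theorem 3.2.** *For every fixed $a>0$, the fixed-ratio policy with $p=a/\sqrt n$ is asymptotically optimal, with relative error $O(1/\sqrt n)$. Its expected cost is*

$$g(n)=\tfrac12c_Tn+\left[\frac{c_Q\bigl(1+\varphi(a^2)\bigr)}a+\frac{c_Ta}2\right]\sqrt n+o(\sqrt n). \tag{3.3}$$

*In particular, for $a=2\sqrt{c_Q/c_T}$, formula (1.1) holds with*

$$K=\tfrac32+\tfrac12\varphi(4c_Q/c_T).$$

**Proof.** Take $N=n$ in (3.2), so that $p^2N=a^2$. By (i), $E(n,p)=O(1/p)=O(\sqrt n)$. Since every policy has nonnegative excess,

$$\tfrac12c_T(n-1)\le F(n)\le g(n)=\tfrac12c_T(n-1)+O(\sqrt n).$$

This proves the first assertion.

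Now fix $v\in(0,1]$. By (ii), $p^2m\to a^2v$. Hence $pm\to\infty$ and $w(pm)\to1$. As $|x-pm|<1$, we also have $px\to a^2v$, so Lemma 3.1 applies to $pE(x,p)$ with $t=a^2v$. Therefore

$$pE(n,p)\to\int_0^1\left[c_Q+c_Ta^2v+c_Q\int_0^1w(a^2uv)\,du\right]dv=c_Q+\tfrac12c_Ta^2+c_Q\varphi(a^2).$$

Division by $p=a/\sqrt n$ gives (3.3). □

**Remark 3.3.** Since $w(z)=z$ for $z<2$, we have $\varphi(\lambda)=\lambda/4$ for $\lambda\le2$. Thus $K=\frac12(3+c_Q/c_T)$ whenever $c_Q/c_T\le\frac12$.

**Remark 3.4.** Two steps in HH account for the discrepancy. Their equation (3.5) replaces $c_T(n-1)/(2(1-p))$ by $c_Tn/2$, although the difference is asymptotic to $\sqrt{nc_Qc_T}$. Their proof of Theorem 3.8 then treats the error bound $\log(4/p)/(pH(p))$, where $H$ is the binary entropy, as $O(1)$. For their choice of $p$ this bound has order $n$.

## 4. Myopic and fixed-step policies

Fix $\gamma>0$ and let

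$$k(m)=\max\bigl\{1,\min\{\lfloor\gamma\sqrt m\rfloor,\lfloor m/2\rfloor\}\bigr\}.$$

The *myopic policy* uses the step $k(m)$ at every length $m$. The *fixed-step policy*, started at length $n$, keeps the step $k(n)$ until the length is at most $k(n)$, and then starts afresh. HH use both with $\gamma=\sqrt{c_Q/c_T}$.

**Theorem 4.1.** *Each of these policies has expected cost $\frac12c_Tn+C\sqrt n+O(n^{1/4})$, and hence relative error $O(1/\sqrt n)$, where*

$$C=\frac23\left(\frac{c_Q}\gamma+c_T\gamma\right)\quad\text{(myopic)},\qquad C=\frac{c_Q}{2\gamma}+c_T\gamma\quad\text{(fixed-step)}.$$

**Proof.** Put $k=k(n)$. We first show that in both cases

$$E(n)=C\sqrt n+O(1)+R, \tag{4.1}$$

where $R$ is a combination of values $E(m)$, $m\le k$, with nonnegative weights of sum at most 1. We use $k(m)=\gamma\sqrt m+O(1)$ and $m/k(m)=\sqrt m/\gamma+O(1)$.

For the myopic policy, the bracket in (2.1) equals

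$$(c_Q/\gamma+c_T\gamma)\sqrt{m_j}+O(1)+E(x_j).$$

Since $x_j\le k$, the Riemann sum $\sum_jx_j\sqrt{m_j}$ differs from $\int_1^n\sqrt t\,dt$ by at most $k\sqrt n=O(n)$. This gives (4.1).

For the fixed-step policy, let $E$ denote the excess from a fresh start, and write $n=qk+\rho$ with $1\le\rho\le k$. The step now depends on the history, but the derivation of (2.2) still applies to each query and its two continuations. Summing over the $q$ forward steps gives

$$nE(n)=\sum_{j<q}\bigl[c_Q(n-jk)+c_Tk^2\bigr]+qkE(k)+\rho E(\rho).$$

The sum over $j$ is $c_Qn^2/(2k)+c_Tnk+O(n)$, which again gives (4.1).

Since $k\le n/2$, induction in (4.1) yields $E(n)=O(\sqrt n)$. Consequently $R=O(\sqrt k)=O(n^{1/4})$. □

Taking the myopic policy with $\gamma=\sqrt{c_Q/c_T}$ and using Corollary 2.2, we obtain the optimal cost.

**Corollary 4.2.** $F(n)=\frac12c_Tn+\frac43\sqrt{nc_Qc_T}+O(n^{1/4})$.

With the parameters of HH, the coefficients of $\sqrt{nc_Qc_T}$ are therefore $\frac43$ for the myopic policy, $\frac32$ for the fixed-step policy, and $K>\frac32$ for the fixed-ratio policy. They replace the values 2, 1 and 1 given there. The corrected ranking is the one seen in Tables 1–3 of HH for $c_Q/c_T=1$ and $c_Q/c_T=3$.

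## Appendix

Let $D$ and $S$ be the expected travel distance and the expected number of queries of the fixed-ratio policy on an interval of length $n$. Write $H(p)=-p\log p-(1-p)\log(1-p)$. The following result is not used above. It contains Theorems 3.2 and 3.6 of HH, where the respective bounds are $2\log n$ and, for $p<\frac13$, $\log(4/p)/(pH(p))$.

**Theorem A.1.** *For $n\ge2$ and $0<p\le\frac12$,*

$$\left|D-\frac{n-1}{2(1-p)}\right|<\log n,\qquad\left|S-\frac{\log n}{H(p)}\right|<\frac{\log(2/p)}{H(p)}.$$

**Proof.** All sums run over the $n-1$ internal nodes of the search tree. A node with length $m$ and step $x$ is reached with probability $m/n$, so $nD=\sum mx$ and $nS=\sum m$. At every node, $|x-pm|<1$ and $p/2\le x/m\le\frac12$.

If $f(1)=0$, the sum $\sum[f(m)-f(x)-f(m-x)]$ telescopes to $f(n)$. The choices $f(m)=\binom m2$ and $f(m)=m\log m$ give the pile-splitting identity and the grouping rule for entropy (Shannon, 1948):

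$$\binom n2=\sum x(m-x),\qquad n\log n=\sum mH(x/m).$$

By concavity, $H(y)\ge2y$ on $[0,\frac12]$. Hence

$$\left|n(1-p)D-\binom n2\right|=\left|\sum x(x-pm)\right|<\sum x\le\tfrac12\sum mH(x/m)=\tfrac12n\log n.$$

Division by $n(1-p)\ge n/2$ gives the first bound.

On $[p/2,\frac12]$ we have $0\le H'(y)=\log\frac{1-y}y<\log\frac2p$. By the mean value theorem,

$$|nH(p)S-n\log n|\le\sum m\,|H(p)-H(x/m)|\le\sum|pm-x|\log\frac2p<n\log\frac2p .$$

Division by $nH(p)$ gives the second bound. □
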